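# A short proof of consistency for log-concave density estimation from grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observations are reported only as counts in intervals of width $\delta$, their density can be estimated by the mean-adjusted log-concave (MALC) estimator of Danisman, Jankowski and de Souza (2026). The convergence theorem for this estimator rests on two substantial results: consistency of the discrete log-concave maximum likelihood estimator, and continuity of the log-concave projection. This note replaces both by one elementary inequality, obtained by testing two likelihood problems against a single competitor. The resulting proof is self-contained. For a log-concave population, it also shows that the limiting Hellinger error is $O(\sqrt\delta)$, an order that is optimal in the worst case.

## 1. Introduction

Rounding, periodic inspection and privacy rules often reduce a sample to a table of interval counts. Such a table does not determine the underlying density, however large the sample. A consistency theorem therefore has two parts: it identifies the limit of the estimator on a fixed grid, and it shows that this limit approaches the truth as the grid is refined.

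On the parametric side, concavity of grouped log-likelihoods goes back to Burridge (1981) and Pratt (1981), and Xia, Mi and Zhou (2009) treat existence and uniqueness for the normal model. On the nonparametric side, kernel methods such as that of Blower and Kelsall (2002) need a bandwidth, whereas log-concave maximum likelihood (Dümbgen and Rufibach, 2009) does not. Dümbgen, Rufibach and Schuhmacher (2014) extended the latter to censored and binned data.

Danisman, Jankowski and de Souza (2026), referred to below as DJS, take a different route. Their MALC estimator fits a log-concave mass function to the counts, spreads this mass within the intervals, and fits a log-concave density to the result. Their Theorem 9 gives convergence on a fixed grid, and their Corollary 10 gives consistency as $\delta\to0$. These are the results we reprove. We also reprove their two theorems on mean recovery (Theorems 4 and 5).

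As described in their main text, the argument of DJS combines the discrete consistency theorem of Balabdaoui, Jankowski, Rufibach and Pavlides (2013) with the continuity theorem of Dümbgen, Samworth and Schuhmacher (2011, Theorem 2.15). We have not seen their supplement. The most direct proof of continuity that we know is the quantitative one of Barber and Samworth (2021), which is the closest earlier work. It passes through a reverse moment inequality, covariance bounds and estimates for isotropic log-concave densities. It then controls four Kullback–Leibler divergences by first-order optimality conditions.

None of these ingredients is needed here. We enlarge the two fitted densities slightly and insert the geometric mean of the enlargements into both likelihoods. Adding the two resulting inequalities bounds the Hellinger distance, on the integers and on the real line alike. Two ideas are borrowed. The enlargement generalizes the Lipschitz majorant used by Dümbgen et al. (2011) and by Barber and Samworth (2021). The geometric mean is the usual device for proving uniqueness of a projection, as in Cule and Samworth (2010). The simplification comes from combining the two along a coupling.

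Section 2 fixes the notation and defines the estimator. Section 3 proves the key inequality and states the consistency results, and Section 4 compares the argument with earlier ones. The remaining proofs are in the Supplementary Material at the end. The main theorem needs only Lemma 3 and Parts A and C of that material.

## 2. Assumptions and preliminary results

Let $X_1,X_2,\dots$ be independent with distribution $P_0$, density $f_0$ and finite mean $\mu_0$. We do not assume that $f_0$ is log-concave unless we say so. The grid is $a_j=a+j\delta$, $j\in\mathbb Z$; a finite grid is covered by adding empty intervals. Write $p_{n,j}$ for the proportion of $X_1,\dots,X_n$ in $[a_j,a_{j+1})$ and $p_{0,j}$ for the probability of that interval. For $n\ge0$, put $m_n=\sum_j p_{n,j}a_j$.

Mallows' distance is $D_1(P,Q)=\inf E|X-Y|$, where the infimum is over couplings of $X\sim P$ and $Y\sim Q$. Convergence in $D_1$ is equivalent to weak convergence together with convergence of the first absolute moment. It is also equivalent to weak convergence together with uniform integrability (Bickel and Freedman, 1981, Lemma 8.3).

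By the strong law, the empirical distribution of the ungrouped sample converges to $P_0$ in $D_1$ almost surely. We work on this event throughout. Since $P_0$ has no atoms and grouping preserves uniform integrability,

$$D_1(p_n,p_0)\to0\quad\text{for every grid.}\tag{1}$$

### 2.1. Projection onto log-concave densities and mass functions

Let $\mathbb S$ be either $\mathbb R$ with Lebesgue measure or $\mathbb Z$ with counting measure. Densities and unmarked integrals refer to this measure. Concave functions may take the value $-\infty$, and a function on $\mathbb Z$ is concave if its linear interpolant is. We use upper semicontinuous versions of log-concave densities, so that each such $f$ attains its maximum $M_f$.

For nonnegative integrable functions, set $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For densities, the Cauchy–Schwarz inequality gives $\int|f-g|\le2h(f,g)$.

For $X\sim P$ with finite mean, define the spread

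$$\kappa(P)=\min_{b\in\mathbb R}E|X-b|.$$

It is positive unless $P$ is a point mass, and $|\kappa(P)-\kappa(Q)|\le D_1(P,Q)$. Let $\mathcal P$ be the class of distributions on $\mathbb S$ with finite mean, excluding point masses when $\mathbb S=\mathbb R$.

A *projection* of $P\in\mathcal P$ is a log-concave density $f=e^\varphi$ that maximizes $E\varphi(X)$. This is the meaning of "closest in the Kullback–Leibler sense". For every concave $w$ that is bounded above and has $\int e^w<\infty$, a projection satisfies

$$Ew(X)-\int e^w+1\;\le\;E\varphi(X).\tag{2}$$

Indeed, normalize $e^w$ and use $\log t\le t-1$; if $\int e^w=0$, then $Ew(X)=-\infty$. Thus $\varphi$ maximizes the left side of (2), which is the criterion of Silverman (1982). The display in Theorem 9 of DJS has "minimizes" and integrates $e^\varphi$ against $Q_\delta$. We read it as a misprint for this standard criterion.

**Lemma 1.** *Every $P\in\mathcal P$ has a projection, and the maximal value of $E\varphi(X)$ is finite. Any projection $f$ satisfies $M_f\le1$ if $\mathbb S=\mathbb Z$, and $M_f\le5/\kappa(P)$ if $\mathbb S=\mathbb R$.*

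Existence is known (Dümbgen et al., 2011, Theorem 2.2; Balabdaoui et al., 2013), but we include a short proof. Uniqueness will follow from Lemma 3.

### 2.2. Mean recovery

Fix $\sigma>0$ and let $g_\mu$ be the $N(\mu,\sigma^2)$ density. The grouped Gaussian log-likelihood and its rescaled score are

$$\ell_n(\mu)=\sum_jp_{n,j}\log\int_{a_j}^{a_{j+1}}g_\mu(x)\,dx,\qquad s_n(\mu)=\sum_jp_{n,j}\frac{\int_{a_j}^{a_{j+1}}(x-\mu)g_\mu(x)\,dx}{\int_{a_j}^{a_{j+1}}g_\mu(x)\,dx}.$$

For $n\ge1$ we have $s_n=\sigma^2\ell_n'$, and $s_0$ is the population score. The next result contains Theorems 4 and 5 and Lemma 6 of DJS, without their restriction $\delta<2\sigma$.

**Theorem 2.** *For each $n\ge0$, the function $s_n$ has a unique zero $\widehat\mu_n$, and $m_n<\widehat\mu_n<m_n+\delta$. For $n\ge1$, this zero is the unique maximizer of $\ell_n$, and the EM algorithm converges to it from any starting value. Moreover, $\widehat\mu_n\to\widehat\mu_0$ almost surely, and*

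$$|\widehat\mu_0-\mu_0|<\delta.$$

*Hence, almost surely, $|\widehat\mu_n-\mu_0|<\delta$ for all large $n$, and $\widehat\mu_0\to\mu_0$ as $\delta\to0$.*

### 2.3. The estimator

The MALC estimator is constructed as follows.

1. Compute $\widehat\mu_n$ and the projection $\widehat p_n$ of $p_n$ on $\mathbb Z$.
2. Choose a continuous distribution $G_{n,\delta}$ on $[0,\delta]$ with mean $\widehat\mu_n-m_n$. Let $Q_{n,\delta}$ be the law of $a_J+Z$, where $J\sim\widehat p_n$ and $Z\sim G_{n,\delta}$ are independent.
3. Let $R_n$ be the empirical distribution of $B_n$ independent draws from $Q_{n,\delta}$, and let $\widehat f_n$ be its projection on $\mathbb R$. We allow $B_n=\infty$, meaning that $R_n=Q_{n,\delta}$.

The smoothed version $\widehat f_n^{\,smooth}$ is the convolution of $\widehat f_n$ with $N(0,\tau_n^2)$, where $\tau_n^2=\operatorname{Var}(R_n)-\operatorname{Var}(\widehat f_n)\ge0$ (Dümbgen and Rufibach, 2009; Chen and Samworth, 2013).

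As in DJS, we assume that for some distribution $G_\delta$,

$$D_1(G_{n,\delta},G_\delta)\to0.\tag{3}$$

Their default choice is $\delta$ times a beta variable with parameters $2\alpha\theta_n$ and $2\alpha(1-\theta_n)$, where $\alpha>0$ is fixed and $\theta_n=(\widehat\mu_n-m_n)/\delta$. It satisfies (3), because $\theta_n\to\theta_0\in(0,1)$ by (1) and Theorem 2.

Finally, let $\widehat p_0$ be the projection of $p_0$, and let $Q_\delta$ be built from $\widehat p_0$ and $G_\delta$ as in Step 2.

## 3. Main Method

The following inequality controls both fitting steps of the estimator, as well as the error due to grouping.

**Lemma 3.** *Let $f$ and $g$ be projections of $P,Q\in\mathcal P$, and let $(X,Y)$ be any coupling of $P$ and $Q$. Let $c:\mathbb R\to[0,\infty]$ be even and convex, with $c(0)=0$ and $K=\int_{\mathbb R}e^{-c(z)}dz<\infty$. Then*

$$h^2(f,g)\le3\,Ec(X-Y)+6(M_f+M_g)K.$$

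*Proof.* Write $f=e^\varphi$ and $g=e^\psi$. We may assume that $Ec(X-Y)<\infty$.

**Step 1: enlarge the densities.** Define $\bar f=e^{\bar\varphi}$ by

$$\bar\varphi(x)=\sup_{y\in\mathbb S}\{\varphi(y)-c(x-y)\},$$

and define $\bar g=e^{\bar\psi}$ in the same way. Then $f\le\bar f\le M_f$. Also $\bar\varphi$ is concave, being a partial supremum of a jointly concave function. On $\mathbb Z$, apply this fact to the linear interpolants of $\varphi$ and $c|_{\mathbb Z}$; for integer $x$, interpolation does not change the supremum.

For $0<t<M_f$, the definition gives

$$\{\bar f>t\}\subseteq\{f>t\}+\{M_fe^{-c}>t\}.$$

The two sets on the right are intervals, of $\mathbb S$ and of $\mathbb R$ respectively. So the measure of $\{\bar f>t\}$ exceeds that of $\{f>t\}$ by at most the length of $\{M_fe^{-c}>t\}$. Integrating over $t$, and arguing likewise for $g$, we get

$$\int\bar f\le1+M_fK,\qquad\int\bar g\le1+M_gK.\tag{4}$$

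**Step 2: use one competitor twice.** By definition,

$$\bar\varphi(X)+\bar\varphi(Y)\ge2\varphi(X)-c(X-Y),\qquad\bar\psi(X)+\bar\psi(Y)\ge2\psi(Y)-c(X-Y).$$

Hence the concave function $w=(\bar\varphi+\bar\psi)/2$ satisfies

$$w(X)+w(Y)\ge\varphi(X)+\psi(Y)-c(X-Y).$$

It is bounded above, and $e^w=\sqrt{\bar f\bar g}$ is integrable by (4). Apply (2) to $w$ under $P$ and under $Q$, and add. The finite quantities $E\varphi(X)$ and $E\psi(Y)$ cancel, leaving

$$2-2\int\sqrt{\bar f\bar g}\le Ec(X-Y).\tag{5}$$

**Step 3: undo the enlargement.** By (4) and (5),

$$h^2(\bar f,\bar g)\le Ec(X-Y)+(M_f+M_g)K.$$

Since $\bar f\ge f$, we have $h^2(f,\bar f)\le\int(\bar f-f)\le M_fK$, and similarly $h^2(\bar g,g)\le M_gK$. By the triangle inequality, $h^2(f,g)$ is at most three times the sum of these three bounds. ∎

We use two choices of $c$. First take $c(z)=\lambda|z|$, so that $K=2/\lambda$. Optimizing over the coupling and over $\lambda>0$ gives

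$$h^2(f,g)\le12\sqrt{(M_f+M_g)\,D_1(P,Q)}.\tag{6}$$

With $P=Q$, this shows that projections are unique. On $\mathbb R$, Lemma 1 and (6) recover the univariate case of Barber and Samworth (2021, Theorem 2).

Next take $c=0$ on $[-\delta,\delta]$ and $c=\infty$ elsewhere, so that $K=2\delta$. If some coupling has $|X-Y|\le\delta$, then

$$h^2(f,g)\le12(M_f+M_g)\,\delta.\tag{7}$$

### 3.1. Consistency on a fixed grid

Applying (6) once on $\mathbb Z$ and once on $\mathbb R$ yields Theorem 9 of DJS.

**Theorem 4.** *Fix $\delta$. Suppose that (3) holds and that $Q_\delta$ is not a point mass. Then $Q_\delta$ has a unique projection $\widehat f_0$. If $B_n=\infty$, or more generally if $B_n\ge n^\eta$ for some $\eta>0$, then almost surely*

$$\int|\widehat f_n-\widehat f_0|\to0.$$

*For an arbitrary sequence $B_n\to\infty$, the convergence holds in probability.*

**Remark 5.** The statement spells out two conditions that DJS leave implicit. First, a point mass has no projection on $\mathbb R$, so $\widehat f_0$ would be undefined in that case. This cannot occur for the beta choice. Second, $B_n$ must grow, since otherwise the simulation error does not vanish. By (6) and Lemma 1, letting the number of draws tend to infinity before $n$ gives exactly the case $B_n=\infty$.

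### 3.2. Refining the grid

Inequality (7) yields Corollary 10 of DJS. It also quantifies the distance between $\widehat f_0$ and $f_0$, which they ask for in their Remark 11.

**Corollary 6.** *Suppose that $f_0$ is log-concave and that (3) holds for each grid. If $\delta\le\kappa(P_0)/2$, then $Q_\delta$ is not a point mass and*

$$h^2(\widehat f_0,f_0)\le\frac{180\,\delta}{\kappa(P_0)}.$$

*If also $n^\eta\le B_n\le\infty$ for some $\eta>0$, then for both $f_n^*=\widehat f_n$ and $f_n^*=\widehat f_n^{\,smooth}$,*

$$\lim_{\delta\to0}\,\limsup_{n\to\infty}\int|f_n^*-f_0|=0\quad\text{almost surely.}$$

When $B_n$ is finite, each grid requires its own simulation, and $\delta$ is understood to run through a sequence.

An example shows that the order in $\delta$ cannot be improved. Take the grid $\delta\mathbb Z$ with $\delta\le1$, put $\gamma=(1+\delta/2)^{-1}$, and define

$$f_1(x)=\gamma\,\mathbb I_{[-\delta/2,\,1]}(x),\qquad f_2(x)=\gamma\min(1,\,1+x/\delta)\,\mathbb I_{[-\delta,\,1]}(x).$$

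These log-concave densities give the same probability to every interval of the grid. Both are bounded by one, so both have spread at least $1/4$. On $[-\delta,-\delta/2)$ the first vanishes, while the second has mass $\gamma\delta/8$. Hence $h^2(f_1,f_2)\ge\delta/12$. Any density determined by $p_0$ therefore has squared Hellinger distance at least $\delta/48$ from one of the two.

## 4. Discussion and conclusion

The convergence of the MALC estimator follows from a bound on the height of a projection (Lemma 1) and one comparison of likelihoods (Lemma 3). The discrete and continuous stages need no separate theories. Compactness enters only to show that a maximizer exists. The only property of the maximizer that we use is that no competitor has a larger likelihood.

Compared with Barber and Samworth (2021), Lemma 1 and the level-set inclusion in Step 1 take the place of their Lemma 7, Corollary 8, Lemma 9 and Lemma 10. Step 2 takes the place of the four divergence bounds in their Corollary 11. Their theorem holds in every dimension, and part of our saving comes from working in one dimension, where the estimator is defined. Steps 2 and 3 make no use of the dimension.

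The freedom to choose $c$ also improves the rate. A bound through $D_1$ gives a Hellinger error of order $\delta^{1/4}$, whereas (7) gives $\delta^{1/2}$. The latter is optimal in the worst case for Hellinger distance. We make no claim of optimality for $L_1$ distance or for smooth densities.

## Supplementary Material

### A. Proof of Lemma 1

*Height.* On $\mathbb Z$ the bound is trivial. On $\mathbb R$, let $f=e^\varphi$ be a log-concave density with maximum $M$ at $x_0$, and write $\kappa=\kappa(P)$. For $x$ with $f(x)>0$, put $u=\log M-\varphi(x)\ge0$. Concavity on the segment from $x_0$ to $x$, followed by $e^u\ge1+u$, gives

$$1\ge M|x-x_0|\int_0^1e^{-ut}dt\ge\frac{M|x-x_0|}{1+u}.$$

Thus $\varphi(x)\le\log M+1-M|x-x_0|$ for all $x$, and so

$$E\varphi(X)\le\log M+1-M\kappa.$$

The Laplace density with scale $\kappa$, centred at a median of $P$, has expected log-density $-\log(2\kappa)-1$. Any $f$ that does at least as well satisfies $M\kappa-\log(M\kappa)\le2+\log2$, which forces $M\kappa\le5$.

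*Existence.* Let $L$ be the supremum of $E\varphi(X)$ over log-concave densities $e^\varphi$ on $\mathbb S$. The density proportional to $e^{-|x|}$ shows that $L>-\infty$. By the height bound there is a uniformly bounded maximizing sequence, so $L<\infty$.

The members of this sequence are unimodal, and hence have uniformly bounded variation. By Helly's selection theorem, a subsequence converges at every point to a log-concave function $f$. Fatou's lemma, used twice, gives

$$\int f\le1,\qquad E\log f(X)\ge L.$$

In particular $f(X)>0$ almost surely. Hence $\int f>0$, where on $\mathbb R$ we use that $P$ is not a point mass. Passing to the upper semicontinuous version of $f$ preserves both inequalities. If $\int f<1$, normalizing $f$ would give a value above $L$. So $\int f=1$, and $f$ is a projection. ∎

### B. Proof of Theorem 2

Let $\xi\sim N(0,\sigma^2)$ and define $r(t)=E[\xi\mid t\le\xi\le t+\delta]$, so that

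$$s_n(\mu)=\sum_jp_{n,j}\,r(a_j-\mu).$$

The function $r$ is continuous, and $t<r(t)<t+\delta$. It is strictly increasing, because for $t<t'$,

$$r(t)<E[\xi\mid t\le\xi\le t'+\delta]<r(t').$$

Indeed, the first step adds mass on the right, and the second removes mass on the left.

Hence $s_n$ is strictly decreasing and satisfies

$$m_n-\mu<s_n(\mu)<m_n+\delta-\mu.$$

It is continuous by dominated convergence, since $r(t)-t$ is bounded. It therefore has exactly one zero, which lies in $(m_n,m_n+\delta)$. For $n\ge1$, this zero is the unique maximizer of $\ell_n$, because $s_n=\sigma^2\ell_n'$.

Since $r$ grows linearly, (1) gives $s_n\to s_0$ pointwise. So for each $\varepsilon>0$ and all large $n$,

$$s_n(\widehat\mu_0-\varepsilon)>0>s_n(\widehat\mu_0+\varepsilon),$$

and thus $\widehat\mu_n\to\widehat\mu_0$. The true mean $\mu_0$ lies in $[m_0,m_0+\delta]$, so $|\widehat\mu_0-\mu_0|<\delta$.

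The EM update is $T(\mu)=\mu+s_n(\mu)$, the weighted average of the conditional means of $g_\mu$ on the intervals. The derivative of each conditional mean is the conditional variance divided by $\sigma^2$, so $T$ is increasing. Together with the sign of $s_n$, this places $T(\mu)$ between $\mu$ and $\widehat\mu_n$. The iterates therefore converge monotonically to a fixed point of $T$, which must be $\widehat\mu_n$. ∎

### C. Proof of Theorem 4

Existence and uniqueness of $\widehat f_0$ follow from Lemma 1 and (6).

*The discrete stage.* By (6) on $\mathbb Z$ and (1),

$$h^2(\widehat p_n,\widehat p_0)\le12\sqrt{2D_1(p_n,p_0)}\to0.$$

Since $\widehat p_0$ is summable, there are $k\in\mathbb Z$ and $\rho\in(0,1)$ with $\widehat p_{0,k+1}<\rho\,\widehat p_{0,k}$. The same inequality holds for $\widehat p_n$ when $n$ is large, and log-concavity then gives $\widehat p_{n,k+i}\le\rho^i$ for all $i\ge0$. Treating the left tail in the same way, we obtain $C<\infty$ and $\rho<1$ such that

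$$\widehat p_{n,j}\le C\rho^{|j|}\quad\text{for all }j\text{ and all large }n.\tag{8}$$

Since $\widehat p_n\to\widehat p_0$ and (3) holds, $Q_{n,\delta}\to Q_\delta$ weakly. By (8), these distributions have uniformly exponential tails. Hence all their moments converge, and $D_1(Q_{n,\delta},Q_\delta)\to0$.

*The continuous stage.* If $B_n=\infty$, we have just shown that $D_1(R_n,Q_\delta)\to0$. Then $\kappa(R_n)\to\kappa(Q_\delta)>0$, and Lemma 1 and (6) on $\mathbb R$ give

$$h^2(\widehat f_n,\widehat f_0)\le12\left\{\left(\frac5{\kappa(R_n)}+\frac5{\kappa(Q_\delta)}\right)D_1(R_n,Q_\delta)\right\}^{1/2}\to0.$$

This proves the theorem for $B_n=\infty$.

*Finitely many draws.* It remains to check that $D_1(R_n,Q_\delta)\to0$ when $B_n$ is finite. Condition on the data, and let $u(x)$ be $x$, $|x|$, $x^2$, or the indicator of $(-\infty,q]$ with $q$ rational. By (8), each moment of $u$ under $Q_{n,\delta}$ is bounded in $n$.

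The Marcinkiewicz–Zygmund inequality bounds the $2k$-th moment of an average of $B$ independent copies of a centred variable $\zeta$ by $C_kB^{-k}E\zeta^{2k}$. With Markov's inequality, this gives, for all $\varepsilon>0$ and integers $k\ge1$,

$$\Pr\left(\left|\int u\,d(R_n-Q_{n,\delta})\right|>\varepsilon\right)=O(B_n^{-k}).$$

If $B_n\ge n^\eta$, take $k>1/\eta$. The Borel–Cantelli lemma then shows that, almost surely,

$$D_1(R_n,Q_\delta)\to0\quad\text{and}\quad\operatorname{Var}(R_n)\to\operatorname{Var}(Q_\delta).\tag{9}$$

If we know only that $B_n\to\infty$, every subsequence has a further subsequence along which $\sum B_n^{-1}<\infty$. Along it (9) holds almost surely, which gives convergence in probability. ∎

### D. Proof of Corollary 6

A convolution of integrable log-concave functions is log-concave (Prékopa, 1973). Hence $t\mapsto\int_t^{t+\delta}f_0$ is log-concave, and so is $p_0$, as observed by Balabdaoui et al. (2013). By Jensen's inequality, a log-concave density is the projection of its own distribution. Thus $\widehat p_0=p_0$, and $f_0$ is the projection of $P_0$.

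Let $X\sim P_0$, and let $J$ be the index of the interval containing $X$. Set $Y=a_J+Z$, where $Z\sim G_\delta$ is independent of $X$. Then $Y\sim Q_\delta$ and $|X-Y|\le\delta$. In particular, $\kappa(Q_\delta)\ge\kappa(P_0)/2>0$. Lemma 1 and (7) give

$$h^2(\widehat f_0,f_0)\le12\left(\frac5{\kappa(P_0)}+\frac{10}{\kappa(P_0)}\right)\delta=\frac{180\,\delta}{\kappa(P_0)}.$$

Together with Theorem 4, this proves the claim for $\widehat f_n$.

For the smoothed estimator, note that

$$\operatorname{Var}(f)=\tfrac12\iint(x-y)^2f(x)f(y)\,dx\,dy$$

is lower semicontinuous under $L_1$ convergence, by Fatou's lemma. So (9), which also holds for $B_n=\infty$, and Theorem 4 give

$$\limsup_n\tau_n^2\le\operatorname{Var}(Q_\delta)-\operatorname{Var}(\widehat f_0).$$

As $\delta\to0$, the coupling gives $\operatorname{Var}(Q_\delta)\to\operatorname{Var}(f_0)$, and semicontinuity gives $\liminf\operatorname{Var}(\widehat f_0)\ge\operatorname{Var}(f_0)$. Hence $\lim_{\delta\to0}\limsup_n\tau_n=0$.

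Since convolution with a probability measure is an $L_1$ contraction,

$$\int|\widehat f_n^{\,smooth}-f_0|\le\int|\widehat f_n-f_0|+\int|f_0*N(0,\tau_n^2)-f_0|.$$

The last term tends to zero with $\tau_n$, which proves the claim for $\widehat f_n^{\,smooth}$. ∎
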